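\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage[capitalise]{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{example}{Example}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ropt}{r_{\mathrm{opt}}}
\newcommand{\nm}[1]{\langle #1\rangle}
\newcommand{\vin}{p_{\mathrm{in}}}
\newcommand{\vfin}{p_{\mathrm{fin}}}

\begin{document}

\title{Optimal Multi-Channel Source Coding Can Beat Prefix Coding and Can Be Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a single channel, a Huffman code is optimal among all uniquely decodable codes.
Its multi-channel generalization is optimal among tree-decodable codes, and the problem of finding an optimal uniquely decodable code has been left open.
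In this paper, we show that this problem has no algorithmic solution in general.
Suppose that the alphabet sizes are multiplicatively independent, e.g., distinct primes.
For every fixed system of this kind with sufficiently many channels, where the threshold depends only on the first five alphabet sizes, the optimal expected codeword length is not computable from the source probabilities.
Nor can any algorithm always produce a code whose redundancy is within a constant factor of the optimum.
The reason is that, with this many channels of any alphabet sizes, it is undecidable whether given codeword lengths belong to a uniquely decodable code.
We also show that prefix codes can be suboptimal in every multiplicatively independent system with at least two channels, including one binary and one ternary channel.
There, the optimal redundancy can tend to zero while that of every prefix code stays above a positive constant.
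\end{abstract}

\section{Introduction}

The classical theory of symbol-by-symbol source coding rests on two facts.
By the Kraft--McMillan theorem \cite{mcmillan}, every uniquely decodable code has the codeword lengths of some prefix code.
By the Huffman procedure \cite{huffman}, the best prefix code can be constructed.
Together they give an algorithm for the best uniquely decodable code.

Yao and Yeung \cite{yao10} introduced source codes whose codewords are spread over several parallel channels.
Yin, Wang, Ng, Lai, Ng and Ma \cite{multihuff} found that such codes can compress better than single-channel codes when the alphabet sizes differ.
They generalized the Huffman procedure and proved that it yields an optimal tree-decodable code, which for two channels is an optimal prefix code.
The first of their open problems asks whether this code is also optimal among prefix codes in general, and among uniquely decodable codes.
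For prefix codes, a negative answer was given in \cite{selvage} for a class of systems with three or more channels.
For two channels, the codeword lengths of prefix codes can be recognized efficiently \cite{packing}.

All of these results stay within the class of prefix codes.
To our knowledge, it has remained open whether a uniquely decodable code can ever do better than the best prefix code.
If it can, what replaces the Kraft--McMillan theorem, and what replaces the Huffman procedure?

\subsection{Motivating Examples}

Two effects which have no single-channel counterpart drive our results.
The first is that two ambiguous channels can resolve each other.

\begin{example} \label{ex:two}
Over the alphabets $\{0,1\}$ and $\{a,b,c\}$, consider
\[
(0,a),\quad (01,a),\quad (1,b),\quad (\epsilon,ac),\quad (\epsilon,cbb),
\]
where $\epsilon$ is the empty string.
The first channel confuses $0\cdot 1$ with $01$, so it may miscount the codewords $(1,b)$ by one.
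The second channel confuses $a\cdot cbb$ with $ac\cdot b\cdot b$, so it may miscount them by two.
The two errors never agree, and the code is uniquely decodable.
In \cref{sec:prefix}, we add more codewords of the form $(\epsilon,w)$ than a prefix code has room for.
\end{example}

The second effect is that two competing messages can each be ahead of the other, in different channels.

\begin{example} \label{ex:lead}
Let one message begin with $(01,0)$ and another with $(0,01)$.
Each leads by the letter $1$ in one channel.
If they continue with $(2,1)$ and $(1,3)$ respectively, we obtain $(012,01)$ and $(01,013)$.
The messages are still not distinguished, and the leading letters have become $2$ and $3$.
In \cref{sec:uncomputable}, a leading letter carries the state of a computation.
\end{example}

\subsection{Our Contributions}

Call a channel system \emph{independent} if its alphabet sizes are multiplicatively independent.
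Pairwise coprime sizes are an example.

We first show that prefix codes can be suboptimal in every independent system with at least two channels (\cref{thm:gap}).
In particular, the $(2,3)$-ary Huffman code of \cite{multihuff} is not always an optimal uniquely decodable code, and its redundancy can exceed the optimum by an arbitrarily large factor.

Our main results concern any fixed system with at least $n_0$ channels, where $n_0$ depends only on the first five alphabet sizes.
In such a system, it is undecidable whether a list of codeword lengths belongs to a uniquely decodable code, even when only one number in the list may vary (\cref{thm:undecidable}).
Thus no computable criterion can take the place of the Kraft--McMillan theorem.
If the system is also independent, then no algorithm computes the optimal expected codeword length to a requested precision, and no algorithm always constructs a code whose redundancy is within a constant factor of the optimum (\cref{thm:main}).
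This applies, for instance, when the alphabet sizes are the first $n$ primes and $n$ is large.
Our $n_0$ is very large, and we do not settle computability for two channels.

It is known that \emph{testing a given code} for unique decodability is undecidable already for two channels \cite{chrobak,cassaigne}.
This does not make optimal coding hard, because the designer is free to avoid the codes which are hard to test.
Indeed, when all alphabet sizes are equal, an ordinary Huffman code is optimal \cite{yao10}.
Our task is to force \emph{every} nearly optimal code to simulate a computation, using nothing but the source probabilities.
The closest result of this type that we know is the theorem of Kunc \cite{kunc} that the existence of an injective morphism between two trace monoids is undecidable.
There the monoids are the input, and no lengths or probabilities are prescribed.

\subsection{Paper Organization}

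\Cref{sec:bg} fixes the terminology.
\Cref{sec:general} converts questions about codeword lengths into questions about optimal codes.
\Cref{sec:prefix} separates uniquely decodable codes from prefix codes, and \cref{sec:uncomputable} proves the undecidability results.
These two sections can be read in either order.
\Cref{sec:conclude} lists some remaining problems.

\section{Background}
\label{sec:bg}

\subsection{Multi-Channel Source Coding}

We use the model of \cite{yao10,packing,multihuff}.
A \emph{system} consists of $n$ channels with alphabet sizes $2\le q_1\le\dots\le q_n$.
A \emph{word} is an $n$-tuple of finite strings, one for each channel, and words are concatenated channel by channel.
We say \emph{letter} for an element of a channel alphabet and \emph{symbol} for an element of the source alphabet, which is always finite.

A \emph{code} $\Q$ assigns a word to each symbol.
A \emph{message} $u$ is a finite, possibly empty, sequence of symbols, and $\Q(u)$ is the concatenation of their codewords.

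\begin{definition}[Uniquely Decodable Codes]
A code $\Q$ is \emph{uniquely decodable} if $\Q(u)=\Q(v)$ implies $u=v$.
\end{definition}

\begin{definition}[Prefix Codes]
Two words are \emph{compatible} if, in every channel, one of their two components is a prefix of the other.
Otherwise they are \emph{prefix free}.
A family of pairwise prefix-free words is a \emph{prefix code}.
\end{definition}

A concatenation of nonempty words from a prefix code, finite or infinite, can be factorized in only one way, by reading from the left.

\subsection{Profiles, Kraft Inequality and Redundancy}

The \emph{length tuple} of a word lists the lengths $(\ell_1,\dots,\ell_n)$ of its components.
The \emph{weight} of the word, or of the tuple, is $\prod_i q_i^{-\ell_i}$.
We write $K(\cdot)$ for the weight, and also for the total weight of a set or list.

\begin{definition}[Profiles]
A \emph{profile} is a nonempty finite list of length tuples.
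It is \emph{realizable} if it is the list of length tuples of a uniquely decodable code.
\end{definition}

The multi-channel Kraft inequality \cite{yao10,packing} states that every realizable profile $\Lambda$ satisfies $K(\Lambda)\le 1$.

A \emph{source} $Z$ is given by positive rational probabilities $p_1,\dots,p_m$.
If the $j$th codeword has length tuple $(\ell^j_1,\dots,\ell^j_n)$ and weight $k_j$, then the expected codeword length is $\sum_j p_j\sum_i\ell^j_i\ln q_i$ nats.
Its excess over the entropy $H(Z)$ is the \emph{redundancy} $\sum_j p_j\ln(p_j/k_j)$.
Let $L_{\mathrm{opt}}(Z)$ and $\ropt(Z)$ be the minima of these two quantities over uniquely decodable codes.
The minima exist because only finitely many codes have expected length below a given bound.

\begin{definition}[Independent Systems]
A system is \emph{independent} if $\prod_i q_i^{e_i}=1$ with integers $e_i$ implies $e_1=\dots=e_n=0$.
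\end{definition}

In an independent system, the weight of a word determines its length tuple.
Our results on optimal codes need some assumption of this kind.
If every $q_i$ is a power of $q_1$, then the Kraft inequality shows that the $q_1$-ary Huffman code is optimal.

\section{General Results on Profiles and Sources}
\label{sec:general}

A code of total weight $1$ has zero redundancy when the probabilities equal the weights.
In an independent system, every optimal code for this source has the same profile.
An argument of this type was used for prefix codes in \cite{selvage}.
Our codes have total weight below $1$, so we first pad them.
The padding is a finite multi-channel version of the completion method of Ehrenfeucht and Rozenberg \cite{ehrenfeucht}.

\begin{definition}[End Markers]
A word $\mu$ is an \emph{end marker} for a code $\Q$ if $\Q(u)\mu$ and $\Q(v)\mu$ are prefix free for all distinct messages $u$ and $v$.
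A pair $(\Lambda,\lambda)$ is \emph{marked} if some code with profile $\Lambda$ has an end marker with length tuple $\lambda$.
\end{definition}

A code with an end marker is uniquely decodable.
The Kraft inequality, applied to finite sets of words $\Q(u)\mu$, gives $K(\lambda)\sum_{t\ge0}K(\Lambda)^t\le1$.
Hence every marked pair satisfies
\begin{equation} \label{eq:room}
K(\Lambda)+K(\lambda)\le1.
\end{equation}

It is important that the padded profile can be computed without knowing whether the code exists.

\begin{lemma} \label{lem:pad}
Given a pair $(\Lambda,\lambda)$ satisfying \eqref{eq:room} and a rational $\theta>0$, we can compute a profile $\Lambda'$ which begins with $\Lambda$, satisfies $1-\theta<K(\Lambda')\le1$, and is realizable if $(\Lambda,\lambda)$ is marked.
\end{lemma}

\begin{IEEEproof}
Put $\kappa=K(\Lambda)$ and $\eta=K(\lambda)$.
For an integer $N\ge1$, let $M$ be $N$ times the largest entry of $\Lambda$ and $\lambda$, and let
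\[
\rho=\eta\sum_{t=0}^{N-1}\kappa^t+\kappa^N=(1-\kappa^N)\frac{\eta}{1-\kappa}+\kappa^N.
\]
By \eqref{eq:room}, $\eta/(1-\kappa)\le\rho\le1$.
The number $b=(1-\rho)\prod_i q_i^M$ is a nonnegative integer.
Form $\Lambda'$ by appending $b^t$ copies of $\lambda+t(M,\dots,M)$ to $\Lambda$ for $0\le t<N$, where $b^0=1$.
Then
\[
K(\Lambda')=\kappa+\eta\,\frac{1-(1-\rho)^N}{\rho}\le1.
\]
As $N\to\infty$, we have $\rho\to\eta/(1-\kappa)$ and $K(\Lambda')\to1$.
We can thus find a suitable $N$ by search.

Now let $\Q$ have profile $\Lambda$ and an end marker $\mu$ with length tuple $\lambda$.
Let $E$ be the set of all words $\Q(u)\mu$.
Let $P$ consist of the words $\Q(u)\mu$ with $|u|<N$ and the words $\Q(u)$ with $|u|=N$.
Since $K(P)\le\rho$, there is a set $R$ of $b$ words with length tuple $(M,\dots,M)$, none of which has a prefix in $P$.
No component of a word in $P$ is longer than $M$, so the words of $R$ are prefix free to those of $P$.
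Every word of $E$ has a prefix in $P$.
Therefore $E$ and $R$ are disjoint and $E\cup R$ is a prefix code.

Add to $\Q$ the codewords $\mu d$, where $d$ is any concatenation of fewer than $N$ words of $R$.
The new code has profile $\Lambda'$.
The encoding of a message, followed by $\mu$, has the form
\[
\bigl(\Q(u_0)\mu\bigr)\,d_1\,\bigl(\Q(u_1)\mu\bigr)\cdots d_k\,\bigl(\Q(u_k)\mu\bigr).
\]
Its unique factorization over $E\cup R$ determines all $u_t$ and $d_t$.
Hence the new code is uniquely decodable.
\end{IEEEproof}

Define $\delta(\Lambda)=\omega^4/64$, where $\omega$ is the smallest weight of a tuple in $\Lambda$.

\begin{theorem} \label{thm:source}
Fix an independent system.
Given a pair $(\Lambda,\lambda)$ satisfying \eqref{eq:room} and a rational $\theta>0$, we can compute a source $Z$ with the following properties.
\begin{enumerate}[(a)]
\item If $(\Lambda,\lambda)$ is marked, then $\ropt(Z)<\theta$.
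\item Every uniquely decodable code for $Z$ with redundancy less than $\delta(\Lambda)$ has a subcode with profile $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Use \cref{lem:pad} to obtain $\Lambda'$ whose total weight $\kappa'$ satisfies $1/\kappa'-1<\theta$ and $1-\kappa'\le\omega^2/4$.
Let $w_j$ be the weight of its $j$th tuple, and put $p_j=w_j/\kappa'$.
A code with profile $\Lambda'$ has redundancy $-\ln\kappa'\le1/\kappa'-1$, which proves (a).

For (b), let a uniquely decodable code have weights $k_j$.
From $\ln t\ge2(1-t^{-1/2})$ and $\sum_jk_j\le1$, we get
\begin{equation} \label{eq:hell}
\sum_j p_j\ln\frac{p_j}{k_j}\ge\sum_j\bigl(\sqrt{p_j}-\sqrt{k_j}\bigr)^2\ge\frac14\sum_j(p_j-k_j)^2.
\end{equation}
Suppose that $k_j\ne w_j$ at a position $j$ belonging to $\Lambda$.
Both numbers are reciprocals of positive integers, so $|k_j-w_j|\ge w_j^2/2\ge\omega^2/2$.
Also $|p_j-w_j|=p_j(1-\kappa')\le\omega^2/4$.
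Thus $|p_j-k_j|\ge\omega^2/4$, and the redundancy is at least $\delta(\Lambda)$ by \eqref{eq:hell}.
A code with smaller redundancy therefore has $k_j=w_j$ at all these positions.
By independence, the length tuples agree as well.
\end{IEEEproof}

\section{Uniquely Decodable Codes Versus Prefix Codes}
\label{sec:prefix}

We now extend \cref{ex:two} to a code on any two channels whose profile is not that of a prefix code.
A single-channel relative is the code of Shor \cite{shor}, which no prefix code can match if the number of occurrences of \emph{each letter} in each codeword must be kept.
Here only the lengths must be kept.

The first channel has the letters $0,1,\dots,q_1-1$.
If $q_2=2$, we read the second channel in blocks of two and call these blocks letters.
In all cases, the second channel then has $q\ge3$ letters, three of which are $a$, $b$ and $c$.
We first work in the second channel alone.
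Define the sets of strings
\[
B=\{a,\ b,\ ac,\ cbb\},\qquad E=\{w\,bca: w\in B^*\}.
\]

\begin{lemma} \label{lem:amb}
Two factorizations of a string over $B$ differ only by exchanging $(a,cbb)$ with $(ac,b,b)$ at disjoint places.
The set $E$ is a prefix code.
\end{lemma}

\begin{IEEEproof}
A factorization joins each $c$ either to a preceding $a$ or to a following $bb$, and leaves all other letters single.
Different occurrences of $c$ never compete for a letter, and both choices are available only within $acbb$.
This proves the first claim.
It also shows that, in $w\,bca$, no $c$ of $w$ is both preceded by $b$ and followed by $a$.
So $bca$ occurs only at the end of a string of $E$, which proves the second claim.
\end{IEEEproof}

Because $B$ is ambiguous, $B^*$ contains fewer strings than the weight of $B$ suggests.
The next lemma fills the room so gained.

\begin{lemma} \label{lem:over}
There are an integer $T\ge1$ and a nonempty finite set $R$ of strings, disjoint from $E$, such that $E\cup R$ is a prefix code and the set $D=\bigcup_{t=0}^{T-1}bca\,R^t$ satisfies $K(B)+K(D)>1$.
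\end{lemma}

\begin{IEEEproof}
Let $\kappa=K(B)=2q^{-1}+q^{-2}+q^{-3}\le22/27$.
The sum $\sum_{t\ge0}\kappa^t$ counts the weight of every string of $B^*$ at least once, and that of $acbb$ twice.
Hence $K(E)<q^{-3}/(1-\kappa)$.
Let $P=B^N\cup\bigcup_{t<N}B^t\,bca$.
For large $N$,
\[
K(P)\le K(E)+\kappa^N<\frac{q^{-3}}{1-\kappa}\le\frac15.
\]
Let $M$ be the largest length in $P$, and let $R$ consist of all strings of length $M$ with no prefix in $P$.
Then $K(R)\ge1-K(P)>0$.
Every string of $E$ has a prefix in $P$, so it is prefix free to every string of $R$.
Finally,
\[
\sum_{t\ge0}q^{-3}K(R)^t\ge\frac{q^{-3}}{K(P)}>1-\kappa,
\]
so a finite partial sum exceeds $1-\kappa$.
\end{IEEEproof}

Let $\mathcal C$ be the two-channel code with the codewords
\begin{gather*}
(0,a),\qquad(01,a),\qquad(z,b)\ \text{ for }1\le z<q_1,\\
(\epsilon,w)\ \text{ for }w\in\{ac,cbb\}\cup D.
\end{gather*}

\begin{lemma} \label{lem:twomarker}
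For any $r\in R$, the word $\mu=(0,\,bca\,r^T)$ is an end marker for $\mathcal C$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\mathcal C(u)\mu$ and $\mathcal C(v)\mu$ are compatible for some $u\ne v$.
Delete the longest common initial part of $u$ and $v$, which preserves compatibility.

The codewords from $D$ cut a message into possibly empty \emph{blocks}.
Accordingly, the second component of $\mathcal C(u)\mu$ has the form $e_0d_1e_1\cdots d_ke_kr^T$, where $e_t\in E$ and each $d_t$ is a concatenation of fewer than $T$ strings of $R$.
In its factorization over the prefix code $E\cup R$, a run of $T$ factors from $R$ occurs only at the end.
The same holds for $v$, so the two factorizations coincide.
Thus $u$ and $v$ have the same codewords from $D$, and corresponding blocks spell the same string in the second channel.

It follows that both messages are nonempty and begin inside a block.
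Their first codewords are distinct and compatible.
Up to symmetry, there are two cases.

In the first case, $u$ begins with $(0,a)$ or $(01,a)$, and $v$ begins with $(\epsilon,ac)$.
By \cref{lem:amb}, the next codeword of $v$ is $(z,b)$ with $z\ne0$.
The first channel then begins with $0$ for $u$ and with $z$ for $v$, a contradiction.

In the second case, $u=(0,a)u'$ and $v=(01,a)v'$.
Let $g(u')$ count the codewords $(z,b)$ in $u'$ before the first codeword with second component $a$, or in all of $u'$ if there is no such codeword.
Define $g(v')$ likewise.
Counting the letters between the first two zeros of the first channel, including the zero of $\mu$, gives
\begin{equation} \label{eq:one}
g(u')=g(v')+1.
\end{equation}
Now compare the sequences of second components of $u'$ and $v'$.
If they agree entirely, or up to and including the first term $a$, then $g(u')=g(v')$.
Otherwise, by \cref{lem:amb}, at their first difference one has its first term $a$ and the other continues with $ac,b,b$.
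Then $|g(u')-g(v')|\ge2$.
Both outcomes contradict \eqref{eq:one}.
\end{IEEEproof}

\begin{lemma} \label{lem:noprefix}
No prefix code has the profile of $\mathcal C$.
\end{lemma}

\begin{IEEEproof}
Suppose that one exists.
Consider its codewords with a single letter in the second channel.
Their first components have total weight $1+q_1^{-2}$, so these components are not pairwise prefix free.
Hence at least two different letters occur as second components.

The remaining codewords are empty in the first channel.
Their second components must form a prefix code, and none can begin with either of those two letters.
Their total weight is thus at most $1-2/q$.
But it equals $K(B)-2/q+K(D)$, which is larger by \cref{lem:over}.
\end{IEEEproof}

\begin{theorem} \label{thm:gap}
Every system with $n\ge2$ channels has a realizable profile which is not the profile of a prefix code.
If the system is independent, then there is a constant $\delta>0$ such that, for every $\theta>0$, some source $Z$ has $\ropt(Z)<\theta$ while every prefix code for $Z$ has redundancy at least $\delta$.
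\end{theorem}

\begin{IEEEproof}
Extend $\mathcal C$ and its end marker by empty components to $n$ channels.
By \cref{lem:twomarker,lem:noprefix}, this gives a marked pair $(\Lambda,\lambda)$ such that no prefix code has profile $\Lambda$.
Subcodes of prefix codes are prefix codes, so \cref{thm:source} gives the second claim with $\delta=\delta(\Lambda)$.
\end{IEEEproof}

\section{Uncomputability of Optimal Codes}
\label{sec:uncomputable}

Fix $q_1,\dots,q_5$, and fix a recursively enumerable but undecidable set $U\subseteq\{3,4,\dots\}$.
For each $L\ge2$, we construct a code $\Q_L$ with profile $\Lambda_L$.
If $L\notin U$, then $\Q_L$ will have an end marker.
If $L\in U$, then no code at all with profile $\Lambda_L$ will be uniquely decodable.

Channels $1,2,3$ are the \emph{control channels} and channels $4,5$ are the \emph{queue channels}.
Together they are the \emph{data channels}.
We write $\Gamma_c=\{0,1,\dots\}$ for the alphabet of data channel $c$.

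\subsection{A Machine with Two Queues}

A \emph{queue graph} is a finite directed graph with an initial vertex $\vin$ and a final vertex $\vfin$.
Each arc is a \emph{push arc} or a \emph{pop arc} and has a label in $\Gamma_4^*\times\Gamma_5^*$.
One push arc, the \emph{input arc}, has the label $(w,\epsilon)$, where $w$ is a variable string.
Every other label has at most one letter.

A walk \emph{pushes} the concatenation of the labels of its push arcs and \emph{pops} that of its pop arcs.
It is \emph{balanced} if these two words are equal, and \emph{consistent} if they are compatible.
It is \emph{complete} if it leads from $\vin$ to $\vfin$.

Our profile will control the length of $w$ but not its letters.
Part (b) below must therefore hold for every string of that length.

\begin{lemma} \label{lem:machine}
There is a queue graph with the following properties.
\begin{enumerate}[(a)]
\item Push and pop arcs alternate along every walk, and there is no cycle of length two.
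The only arc at $\vin$ is a push arc leaving it, and the only arc at $\vfin$ is a push arc entering it.
\item If $|w|\in U$, then some complete walk is balanced.
\item If $w=0^L$ with $L\notin U$, then no complete walk is consistent.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\xi=1\,0\,1\,00\,1\,000\cdots$, a computable sequence which is not periodic.
Consider the following program, which has a work tape and a queue over $\Gamma_4$ initially holding $w$.
In round $t=1,2,\dots$, it pushes the $t$th letter of $\xi$, then pops one letter and records it.
It now knows the first $t$ letters of $w\xi$.
If they are not all zero, let $k$ be the number of leading zeros.
The program halts if the recorded string is not a prefix of $0^k\xi$, or if $k$ appears in the first $t$ steps of a fixed enumeration of $U$.

If $w=0^L$ with $L\notin U$, the program runs forever.
Conversely, if it runs forever, then $w\xi=0^k\xi$ for some $k\notin U$.
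As $\xi$ is not periodic, this forces $|w|=k$.
So the program halts whenever $|w|\in U$.

Replace the work tape by an initially empty queue over $\Gamma_5$ in the standard way (cf.\ \cite{shepherdson}).
That is, store the tape contents, the head position and a delimiter in binary blocks, and rotate the queue to simulate each step.
We obtain a deterministic finite control which never pops an empty queue.
Each of its non-halting states either pushes a fixed letter on a fixed queue, or pops a fixed queue and branches on the letter.

Take the transition graph of this control.
Add $\vin$ and an input arc to the starting state.
At the halting state, add a pop loop for each letter of each queue, and a push arc with empty label to $\vfin$.
A halting run, followed by loops which empty both queues, gives (b).
For (c), a complete walk must at some point leave the infinite run.
It can do so only by popping a letter different from the one at the front of a nonempty queue.
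The pushed and popped strings then differ at that position, so the walk is not consistent.

Finally, replace each arc, except the one entering $\vfin$, by a path of four arcs of types push, pop, push, pop.
Put the old label on one arc of the old type and leave the other labels empty.
This gives (a) and preserves (b) and (c).
\end{IEEEproof}

\subsection{Construction of the Profile}

Let $V$ be the vertex set of this graph.
We read each control channel in blocks of a fixed length, and call the blocks letters, so that $|\Gamma_c|\ge|V|+5$ for $c=1,2,3$.
All our lengths are whole numbers of blocks, so every code with our profile can be read in this way.

We first list the source symbols and their \emph{intended data words}.
Components which are not mentioned are empty.

\emph{Start symbols.}
There are three, $s_1$, $s_2$ and $s_3$.
The symbol $s_i$ has $01$ in channel $i$ and $0$ in the other two control channels.

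\emph{Reference symbols.}
There are four disjoint sets $G_0,G_1,G_2,G_3$.
For every data channel $c$ and every string $t$ of one or two letters over $\Gamma_c$, each of the four sets has one symbol with $t$ in channel $c$.

\emph{Machine symbols.}
There are two sets $A_\tau$ and $B_\tau$ for each $\tau=(i,j,x,y)$ with $1\le i<j\le3$, $x\in\Gamma_i\setminus\{0\}$ and $y\in\Gamma_j\setminus\{0\}$.
For this $\tau$, choose distinct \emph{names} $\nm p$ for the vertices $p\in V$ and two further names $f$ and $g$, all in $\{0,\dots,|V|+4\}$.
We require that $\nm{\vin}=y$ and that all other names lie outside $\{0,1,x,y\}$.
The symbols are listed in \cref{tab:symbols}, where the input arc carries $w=0^L$.

\begin{table}[t]
\centering
\caption{Machine symbols for $\tau=(i,j,x,y)$}
\label{tab:symbols}
\setlength\tabcolsep{3.5pt}
\begin{tabular}{c|l|c|c|c}
set & symbol & channel $i$ & channel $j$ & queues\\ \midrule
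$A_\tau$ & each push arc $p\to p'$ & $\nm{p'}$ & $\nm p$ & label\\
 & closing symbol & $g$ & $f$ & empty\\ \midrule
$B_\tau$ & opening symbol $o$ & $x$ & $\epsilon$ & empty\\
 & each pop arc $p\to p'$ & $\nm p$ & $\nm{p'}$ & label\\
 & closing symbols, $z\in\Gamma_i$ & $\nm{\vfin}z$ & $f$ & empty
\end{tabular}
\end{table}

Next, we declare some pairs of distinct symbols to be \emph{linked}:
\begin{enumerate}[(L1)]
\item any two start symbols;
\item for $\tau=(i,j,x,y)$, every symbol of $A_\tau$ with $s_j$, every symbol of $B_\tau$ with $s_i$, and every symbol of $A_\tau$ with every symbol of $B_\tau$;
\item a symbol of $G_0$ with any other non-start symbol, if their intended data words are prefix free;
\item a symbol of $G_k$ with $s_k$, for $k=1,2,3$, if their intended data words are prefix free.
\end{enumerate}
The links are the same for all $L\ge2$.

\begin{lemma} \label{lem:linked}
Two linked symbols have prefix-free intended data words unless both are start symbols.
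\end{lemma}

\begin{IEEEproof}
Only (L2) needs checking.
In channel $i$, start symbols begin with $0$, while the symbols of $A_\tau\cup B_\tau$ begin with a nonzero letter.
In the same channel, no symbol of $A_\tau$ begins with $x$ and no symbol of $B_\tau$ begins with $g$.
A push arc and a closing symbol of $B_\tau$ differ in channel $j$.
A push arc and a pop arc which agree in both channels would form a cycle of length two.
\end{IEEEproof}

We complete the intended data words to the code $\Q_L$ by using two kinds of further channels.
Each symbol has its own \emph{counting channel}, in which it has the letter $0$.
Each unlinked pair of distinct symbols has its own \emph{order channel}, in which one has $0$ and the other has $1$.
All other symbols are empty in these channels.
This is the usual representation of a partially commutative monoid by projections \cite{cori}.

Let $n_0$ be the number of channels used.
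It depends only on $q_1,\dots,q_5$.
The counting and order channels may have any alphabet sizes, and channels beyond $n_0$ are left empty.
Let $\Lambda_L$ be the profile of $\Q_L$.
It depends on $L$ only through the length of the input in channel $4$, which is $L$ for one symbol in each $A_\tau$.

We record how a walk is encoded.
Let $\alpha_1\beta_1\cdots\beta_{r-1}\alpha_r$ be a walk from $\vin$ to $p$, with push arcs $\alpha_t\in A_\tau$ and pop arcs $\beta_t\in B_\tau$.
Consider the messages
\begin{equation} \label{eq:walk}
s_i\,\alpha_1\cdots\alpha_r\qquad\text{and}\qquad s_j\,o\,\beta_1\cdots\beta_{r-1}.
\end{equation}
Suppose that $s_i$ has $0x$ in channel $i$, that $s_j$ has $0y$ in channel $j$, and that all one-letter components are as intended.
In channel $j$, both messages spell $0$ followed by the names of the tails of $\alpha_1,\dots,\alpha_r$.
In channel $i$, the first spells $0x$ followed by the names of their heads, and the second spells the same string without its last letter.
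So the first message \emph{leads by} $\nm p$ in channel $i$, and the messages agree in the other two control channels.
In the queue channels, they spell the words pushed and popped by the walk.

\subsection{The Lengths Force the Computation}

In this subsection, $\Q$ is an arbitrary uniquely decodable code with profile $\Lambda_L$.
Its letters need not be the intended ones.
Our only tool for determining them is the following lemma.

\begin{lemma} \label{lem:commute}
Let $u$ and $v$ be nonempty messages with different first symbols.
Suppose that every symbol of $u$ is equal or linked to every symbol of $v$.
Then the components of $\Q(u)$ and $\Q(v)$ fail to commute in some data channel.
\end{lemma}

\begin{IEEEproof}
In a counting channel, both components are powers of one letter.
Consider the order channel of an unlinked pair $\{\sigma,\sigma'\}$.
It is impossible that $\sigma$ occurs in one message and $\sigma'$ in the other.
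So either one component is empty, or both are powers of one letter.
The components therefore commute outside the data channels.
If they also commuted in all data channels, then $\Q(uv)=\Q(vu)$ although $uv\ne vu$.
\end{IEEEproof}

Permuting the letters of a channel preserves the profile and unique decodability.
So does reversing all components of all codewords at once.

\begin{lemma} \label{lem:force}
After applying such operations to $\Q$, there is an index $\tau=(i,j,x,y)$ such that:
\begin{enumerate}[(a)]
\item every one-letter data component is as intended;
\item $s_i$ has $0x$ in channel $i$, and $s_j$ has $0y$ in channel $j$;
\item some closing symbol of $B_\tau$ has $\nm{\vfin}g$ in channel $i$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix a data channel, with alphabet $\Gamma$.
For a string $t$ of one or two letters, let $\phi(t)$ be the string which $\Q$ gives to the symbol of $G_0$ for $t$ in this channel.
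Such symbols of equal length are linked and are empty in the other data channels.
By \cref{lem:commute}, they receive different strings.
So $\phi$ permutes both $\Gamma$ and $\Gamma^2$.
Rename the letters so that $\phi$ is the identity on $\Gamma$.

Let $\sigma$ be a non-start symbol outside $G_0$ whose intended component $t$ in this channel has one or two letters.
It is linked to the symbol of $G_0$ for each $t'\ne t$ of the same length.
By \cref{lem:commute}, its actual component is not $\phi(t')$.
Hence it is $\phi(t)$.
This applies in particular to $G_k$, and the same argument with $G_k$ in place of $G_0$ then applies to $s_k$.
This proves (a).

Next, fix $z\in\Gamma$ and let $T_z=\phi(z\Gamma)$.
The symbols of $G_0$ for the strings in $z\Gamma$ and for the letters other than $z$ are pairwise linked.
By \cref{lem:commute}, no string of $T_z$ is a product of two letters other than $z$.
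Nor can $T_z$ contain both $zz'$ and $z''z$ with $z',z''\ne z$, because $z''\cdot zz'=z''z\cdot z'$.
Since $|T_z|=|\Gamma|$, we conclude that $T_z=z\Gamma$ or $T_z=\Gamma z$.
The sets $T_z$ are disjoint, whereas $z\Gamma$ always meets $\Gamma z'$.
So either $T_z=z\Gamma$ for all $z$, or $T_z=\Gamma z$ for all $z$.

Two of the three control channels, say $i<j$, fall under the same alternative.
Reversing the code if necessary, we may assume that $T_z=z\Gamma$ in both.
Then $s_i$ has $0x$ in channel $i$ and $s_j$ has $0y$ in channel $j$, for some letters $x$ and $y$.

We claim that $x,y\ne0$.
If $x=y=0$, then the data words of $s_i$ and $s_j$ commute, contrary to \cref{lem:commute}.
If $y=0\ne x$, let $h\in G_i$ be the symbol for the letter $x$ in channel $i$.
Both $s_j$ and $h$ are linked to $s_i$.
The messages $s_i$ and $s_jh$ both spell $0x$ in channel $i$, and they spell powers of $0$ in the other data channels.
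This again contradicts \cref{lem:commute}.
The case $x=0\ne y$ is symmetric.

Thus $\tau=(i,j,x,y)$ is a valid index and (b) holds.
In channel $i$, the closing symbols of $B_\tau$ receive all strings of $\phi(\nm{\vfin}\Gamma_i)=\nm{\vfin}\Gamma_i$, which gives (c).
\end{IEEEproof}

\begin{lemma} \label{lem:halts}
If $L\in U$, then $\Lambda_L$ is not realizable.
\end{lemma}

\begin{IEEEproof}
Otherwise, take $\Q$ and $\tau$ as in \cref{lem:force}.
Let $w$ be the string which $\Q$ gives to the input arc of $A_\tau$ in channel $4$.
As $|w|=L\in U$, there is a balanced complete walk for $w$.
Its two messages \eqref{eq:walk} agree in all data channels, except that the first leads by $\nm{\vfin}$ in channel $i$.

Append the closing symbol of $A_\tau$ to the first message, and the symbol from \cref{lem:force}(c) to the second.
The messages now agree in all data channels.
By (L1) and (L2), every symbol of the first is linked to every symbol of the second.
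This contradicts \cref{lem:commute}.
\end{IEEEproof}

\subsection{Decodability of the Intended Code}

We must also show that the reference symbols and the copies of the machine create no ambiguity of their own.

\begin{lemma} \label{lem:runs}
If $L\ge2$ and $L\notin U$, then $\Q_L$ is uniquely decodable.
Moreover, the word $\mu$ which has $1$ in each counting channel and is empty elsewhere is an end marker for $\Q_L$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\Q_L(u)=\Q_L(v)$ with $u\ne v$, and delete the longest common initial part of $u$ and $v$.
By the counting channels, every symbol occurs equally often in both.
In particular, both are nonempty.
The order channels give the following rule: \emph{if the first occurrences of two symbols are in opposite orders in $u$ and $v$, then the symbols are linked.}

By this rule, the first symbols of $u$ and $v$ are linked.
Their codewords are compatible, so they are start symbols by \cref{lem:linked}.
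Say that $u$ begins with $s_i$ and $v$ with $s_j$, where $i<j$.
Each message contains a further start symbol, since $u$ contains $s_j$ and $v$ contains $s_i$.
Let $\alpha$ be the part of $u$ between its first two start symbols, and let $\beta$ be the corresponding part of $v$.
If $\alpha$ were empty, channel $j$ would begin with $00$ for $u$ and with $01$ for $v$.
So $\alpha$ is nonempty, and likewise $\beta$.

Let $N_k$ be the set of non-start symbols linked to $s_k$.
The sets $N_1,N_2,N_3$ and $G_0$ are pairwise disjoint.
By the rule, all symbols of $\alpha$ lie in $N_j$ and all symbols of $\beta$ lie in $N_i$.
In particular, $\alpha$ and $\beta$ have no symbol in common.
A symbol of $\alpha$ and a symbol of $\beta$ therefore first occur in opposite orders in $u$ and $v$, so they are linked.
The only links between $N_j$ and $N_i$ join $A_\tau$ to $B_\tau$ with $\tau=(i,j,x,y)$.
Hence, for a single such $\tau$, all symbols of $\alpha$ lie in $A_\tau$ and all symbols of $\beta$ lie in $B_\tau$.

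Channel $j$ begins with $01$, so the first symbol of $\alpha$ has $1$ in that channel.
Only $\vin$ can have the name $1$.
Thus $y=1$, and this symbol is the arc leaving $\vin$.
Similarly, the first symbol of $\beta$ begins with $1$ in channel $i$.
So it is $o$, and $x=1$.
We have shown that $u$ and $v$ begin with the messages \eqref{eq:walk} for a walk with $r=1$.

Suppose that they begin with the messages \eqref{eq:walk} for a walk ending at $p\ne\vfin$.
The first message leads by $\nm p\ne0$ in channel $i$.
So the next symbol of $v$ is not a start symbol, and it belongs to $\beta$.
It begins with $\nm p$ in channel $i$, so it is a pop arc $p\to p'$.
Now the second message leads by $\nm{p'}\ne0$ in channel $j$.
By the same reasoning, the next symbol of $u$ is a push arc leaving $p'$.
The walk has been extended by two arcs.

As $u$ is finite, the walk eventually reaches $\vfin$.
The words which it pushes and pops are both prefixes of the queue components of $\Q_L(u)=\Q_L(v)$.
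So it is a consistent complete walk, contrary to \cref{lem:machine}(c).
This proves unique decodability.

Finally, suppose that $\Q_L(u)\mu$ and $\Q_L(v)\mu$ are compatible for two messages $u$ and $v$.
In a counting channel, $0^k1$ is a prefix of $0^{k'}1$ only if $k=k'$.
So every symbol occurs equally often in $u$ and $v$, and $\Q_L(u)$ and $\Q_L(v)$ have the same length tuple.
Being compatible, they are equal, and hence $u=v$.
\end{IEEEproof}

\subsection{Main Results}

\begin{theorem} \label{thm:undecidable}
For all $q_1,\dots,q_5$ there is an $n_0$ such that, in every fixed system $(q_1,\dots,q_n)$ with $n\ge n_0$, it is undecidable whether a given profile is realizable.
This holds even for a family of profiles with a fixed number of codewords in which each entry is either a constant or a single common parameter $L$.
\end{theorem}

\begin{IEEEproof}
By \cref{lem:halts,lem:runs}, for $L\ge2$ the profile $\Lambda_L$ is realizable if and only if $L\notin U$.
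\end{IEEEproof}

As $2\notin U$, the profile $\Lambda_2$ is realizable, while $\Lambda_L$ is not for some larger $L$.
In these systems, therefore, making codewords \emph{longer} can destroy realizability.

\begin{theorem} \label{thm:main}
Fix an independent system $(q_1,\dots,q_n)$ with $n\ge n_0$, and let $C\ge1$ be any constant.
\begin{enumerate}[(a)]
\item No algorithm, given a source $Z$ and a rational $\theta>0$, always computes $L_{\mathrm{opt}}(Z)$ to within $\theta$.
\item For every recursively enumerable family $\mathcal F$ of uniquely decodable codes, there is a source $Z$ for which $\mathcal F$ contains no code with redundancy at most $C\,\ropt(Z)$.
\item No algorithm, given a source $Z$, always outputs a uniquely decodable code with redundancy at most $C\,\ropt(Z)$.
In particular, no algorithm always outputs an optimal code.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We may assume that $C$ is an integer.
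Let $\lambda$ be the length tuple of the end marker in \cref{lem:runs}.
The pair $(\Lambda_2,\lambda)$ is marked, and $K(\Lambda_L)$ decreases with $L$.
So $(\Lambda_L,\lambda)$ satisfies \eqref{eq:room} for every $L\ge2$.

Given $L$, compute $\delta_L=\delta(\Lambda_L)$ and the source $Z_L$ of \cref{thm:source} with $\theta=\delta_L/(2C)$.
By \cref{lem:halts,lem:runs},
\begin{equation} \label{eq:dich}
\begin{aligned}
L\notin U&\implies\ropt(Z_L)<\delta_L/(2C),\\
L\in U&\implies\ropt(Z_L)\ge\delta_L.
\end{aligned}
\end{equation}
The entropy $H(Z_L)$ can be computed to any precision.
An algorithm as in (a) would thus decide $U$ by \eqref{eq:dich}.

Suppose that (b) fails for $\mathcal F$.
By \eqref{eq:dich}, $L\notin U$ if and only if $\mathcal F$ contains a code for $Z_L$ with redundancy less than $\delta_L$.
We can search for such a code, because a true strict inequality between computable numbers can be confirmed in finite time.
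Then both $U$ and its complement are recursively enumerable, so $U$ is decidable, a contradiction.

The outputs of an algorithm over all sources form a recursively enumerable family, so (c) follows from (b).
\end{IEEEproof}

Part (b) shows that, in these systems, the suboptimality of prefix codes cannot be repaired by passing to any larger class of codes whose unique decodability has a mechanically checkable certificate.
The theorem does not exclude a fixed additive error.
For example, the $q_1$-ary Huffman code is always within $\ln q_1$ nats of the optimum.

\section{Conclusion and Future Directions}
\label{sec:conclude}

We studied optimal uniquely decodable codes for channels with multiplicatively independent alphabet sizes.
With two or more channels, they can be strictly better than all prefix codes, which answers the uniquely decodable part of the first open problem in \cite{multihuff}.
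With a sufficiently large fixed number of channels, no algorithm finds them for every source.
The sources in our proofs are large and the gaps we prove are small.
The following questions remain.
\begin{enumerate}
\item What is the smallest number of channels for which realizability is undecidable? Is $L_{\mathrm{opt}}$ computable for the $(2,3)$-ary system?
\item How many nats can an optimal $(2,3)$-ary prefix code lose against an optimal uniquely decodable code?
\item Is realizability decidable for profiles of total weight exactly $1$?
\item For which systems that are not independent is an optimal prefix code always an optimal uniquely decodable code?
\end{enumerate}

\end{document}
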